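# Single Eigenvalues of the Exponentially Weighted Moving Average: From a Lattice to Dyson's Brownian Motion in the Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponentially weighted moving average (EWMA) estimates the covariances of $N$ assets with a memory of $\tau$ days. Its spectral density is known for $\tau$ of order $N$. We ask where its individual eigenvalues lie, and how they move with the date, when the memory is shorter. We assume real Gaussian returns, independent in time, whose covariance matrix $C$ has a limiting spectral law on $(0,\infty)$. Outliers of any size are allowed. For eigenvalues of rank about $xN$, $0<x<1$, and any fixed $\delta>0$, we find three regimes. For $\delta\le\tau\le N^{1/2-\delta}$, the eigenvalues locally form a geometric lattice, each site belonging to one trading day. For $\tau$ of order $\sqrt N$, their joint law at finitely many dates converges to that of a lattice perturbed by a Gaussian matrix process, whose covariance we express through the $N$-transform of $C$. For uncorrelated assets this limit is Dyson's Brownian motion, driven by the calendar. For $\sqrt N\ll\tau\le N^{1-\delta}$, the local statistics at one date are those of the Gaussian Orthogonal Ensemble (GOE).

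## I. Introduction

### A. A Covariance Matrix That Is Updated Every Day

#### 1. The Memory Used in Practice

A risk manager who follows $N$ assets needs a new covariance matrix every morning. The RiskMetrics prescription [2] forms it from the previous matrix and the latest vector of returns $R_t$,

$$c(t)=\alpha\,c(t-1)+(1-\alpha)R_tR_t^{\mathrm T}=(1-\alpha)\sum_{a\ge0}\alpha^aR_{t-a}R_{t-a}^{\mathrm T},\qquad \alpha=e^{-1/\tau}.\tag{1}$$

Burda, Jarosz, Jurkiewicz, Nowak, Papp and Zahed [1] used free random variables to find the spectral density of this estimator for arbitrary cross-covariances, with $\tau$ proportional to $N$. They also record the standard value $\alpha=0.94$, that is, $\tau\approx16$. For 500 assets, this is far below $N$ and close to $\sqrt N$.

The scale $\sqrt N$ is special. Consecutive weights in (1) differ by a relative amount $1/\tau$, while the squared length of a return fluctuates by a relative amount $N^{-1/2}$. The spectrum might therefore resolve individual days when $\tau\ll\sqrt N$. We ask whether it does, how this structure is lost as $\tau$ grows, and what happens to the eigenvalues of a given group of days as those days recede into the past.

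#### 2. The Gaussian Model

The $R_t$, $t\in\mathbb Z$, are independent, real, centered Gaussian vectors with a positive-definite covariance matrix $C$. We let $N\to\infty$ under two standing assumptions:

- The empirical spectral law of $C$ converges weakly to a probability measure $\mu$ on $(0,\infty)$.
- The memory satisfies $\delta\le\tau\le N^{1-\delta}$ for some fixed $\delta>0$.

No bound is placed on the extreme eigenvalues of $C$, so market and sector factors of any strength are admitted.

### B. Earlier Work

#### 1. Weighted Estimators

The EWMA density was studied in [1,3,4], and the resulting bias in portfolio risk in [5]. The motion of an isolated top eigenvalue and its eigenvector under (1) was analyzed in [6,7]. We know of no result on single eigenvalues in the bulk.

It is classical that the eigenvalues of a strongly graded matrix are close to its elimination pivots [8]. For $C=1$, the relative perturbation theory of Jirak and Wahl [9] also applies to the $k$-th eigenvalue of (1). However, it requires a "relative rank," here at least $k$, to be small compared with $\sqrt N$. We take $k$ of order $N$.

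#### 2. Lattices and Dyson's Brownian Motion

Dyson's Brownian motion [10] started from a lattice was solved in the complex case in [11,12]. The infinite system was constructed in [13] for a range of symmetry classes that includes the real one. Akemann, Burda and Kieburg [14] and Liu, Wang and Wang [15] found the corresponding crossover in products of complex Gaussian matrices, using determinantal formulas. Our matrices are real and $C$ is arbitrary, so such formulas are not available.

The rest of the article has three parts:

- Section II states the main result, develops five lemmas, and gives the derivation.
- Section III treats factor models, an inverse-Wishart $C$, and the exponentially decaying auto-covariance of [1].
- Section IV lists what remains open.

## II. The EWMA at the Scale of Its Level Spacing

### A. The Three Regimes

#### 1. The Centering From the $N$-Transform

As in [1], let $N_C$ be the functional inverse of $M_C(z)=\frac1N\operatorname{Tr}C(z-C)^{-1}$, taken here on $z<0$. For $0<k<N$, put

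$$\phi(k)=-k\,N_C(-k/N),\qquad\text{equivalently}\qquad \operatorname{Tr}\frac{C}{\phi(k)+kC}=1.\tag{2}$$

For $C=1$ this gives $\phi(k)=N-k$. The functions $M_C$ converge locally uniformly off $[0,\infty)$. Hence $\phi(xN)/N$ converges with all its derivatives, locally uniformly on $(0,1)$, to $\varphi(x)=-xN_\mu(-x)$. Implicit differentiation gives $\varphi'<0<\varphi$. Define a symmetric kernel by

$$K(x,y)=\frac{\varphi(x)-\varphi(y)}{(y-x)\,\varphi(x)}\quad(x<y),\qquad K(x,x)=-\frac{\varphi'(x)}{\varphi(x)}.\tag{3}$$

Lemma 2 exhibits $K$ as a limit of Gram matrices, so it is positive semidefinite.

Number the eigenvalues of $c(t)$ as $\lambda_0(t)\ge\dots\ge\lambda_{N-1}(t)$. We follow the days near day $0$. On date $k$, day $-j$ has age $k+j$, so we set

$$\xi_j(k)=-\tau\log\frac{\lambda_{k+j}(k)}{(1-\alpha)\,\alpha^k\,\phi(k)}.\tag{4}$$

The rank and the date thus advance together. A perfect lattice corresponds to $\xi_j=j$.

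#### 2. The Limiting Process

A *GOE family with covariance* $(s_{ii'})$ is a collection of centered, jointly Gaussian, real symmetric matrices with

$$\mathbb E\,(G_i)_{ab}(G_{i'})_{cd}=s_{ii'}(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}).$$

Let $G(x)$, $0<x<1$, be such a family with covariance $K$, with rows and columns indexed by $-n,\dots,n$. For $\theta\ge0$, let $\Lambda^{(n)}_{-n}(x)\le\dots\le\Lambda^{(n)}_n(x)$ be the eigenvalues of

$$\operatorname{diag}(-n,\dots,n)+\theta\,G(x).\tag{5}$$

We show in II.C.2 that their finite-dimensional distributions converge as $n\to\infty$. The limit is denoted by $\Lambda_j(x)$, $j\in\mathbb Z$.

#### 3. The Eigenvalues for Arbitrary $C$ (the Main Result)

**Theorem.** *Make the assumptions of I.A.2, and write $k=\lfloor xN\rfloor$ with $0<x<1$.*

**(a) Frozen regime.** *Let $\tau\le N^{1/2-\delta}$, and let $d_k$ be the distance from $R_0$ to the span of $R_1,\dots,R_k$. Then*

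$$\lambda_k(k)=(1-\alpha)\,\alpha^k\,d_k^2\,\bigl(1+o_P(N^{-1/2})\bigr).\tag{6}$$

*Moreover, $\frac{\sqrt N}{\tau}(\xi_j(k)-j)\to G_{jj}(x)$ in distribution, jointly for finitely many $j$ and $x$.*

**(b) Critical regime.** *If $\tau/\sqrt N\to\theta\in[0,\infty)$, then $\xi_j(k)\to\Lambda_j(x)$ in distribution, jointly for finitely many $j$ and $x$.*

**(c) Molten regime.** *If $\tau/\sqrt N\to\infty$ and $\tau\le N^{1-\delta}$, then for each $x$ the point process $\{\xi_j(k)\}_j$ converges in distribution to $\mathrm{Sine}_1$, the GOE bulk process of unit density.*

We add three comments.

- The matrix $C$ enters only through its $N$-transform. Its value fixes the position of the lattice, and its logarithmic derivative fixes the strength of the disorder.
- In (a) and (b), dividing each eigenvalue by the weight of the same rank displays $\phi$, and hence $N_C$, with no deconvolution. This resembles the appearance of the $S$-transform in free Lyapunov spectra [16].
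- The theorem also holds if (1) is cut off after $T\ge N$ terms, as in [1]. Lemma 3 is unaffected by such a cutoff.

### B. The Tools

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. "W.h.p." means with probability tending to one. For a symmetric matrix $M$ of size $2n+1$, let $n_-(M)$ be its number of negative eigenvalues, and put $\nu(M)=n_-(M)-n$.

#### 1. Gaussian Quadratic Forms

Let $Z$ have independent standard Gaussian columns $\mathbf z_j$. For a real square matrix $B$, define

$$Q(B)=Z^{\mathrm T}BZ-(\operatorname{Tr}B)\,1.$$

**Lemma 1.** *For deterministic $B$ and $D\ge0$, and every $p\ge1$,*

$$\bigl(\mathbb E\|D^{1/2}Q(B)D^{1/2}\|^p\bigr)^{1/p}\le c_p\Bigl(\|B\|_2\sqrt{\|D\|\operatorname{Tr}D}+\|B\|\operatorname{Tr}D\Bigr).$$

*For a GOE matrix of variance $s$ in place of $Q(B)$, the bound is $c_p\sqrt{s\|D\|\operatorname{Tr}D}$.*

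*Proof.* Let $Z'$ be an independent copy of $Z$, and put $U,V=(Z\pm Z')/\sqrt2$. By Jensen's inequality we may replace $Q(B)$ by

$$Z^{\mathrm T}BZ-Z'^{\mathrm T}BZ'=U^{\mathrm T}BV+V^{\mathrm T}BU.$$

Apply Chevet's inequality, $\mathbb E\|FVF'\|\le\|F\|\|F'\|_2+\|F\|_2\|F'\|$, first in $V$ and then in $U$. This proves the case $p=1$. All moments of a Banach-valued Gaussian chaos of fixed degree are comparable; see [17] for both facts. The GOE case needs one application of Chevet's inequality. ∎

#### 2. The Residual Covariance

Let $\Pi_a$ project onto the orthogonal complement of $\sqrt C\mathbf z_1,\dots,\sqrt C\mathbf z_a$, and put $\Sigma_a=\sqrt C\,\Pi_a\sqrt C$. The leading behavior of such projections is known [18]. The martingale interpolation below is in the spirit of Cheng and Montanari [19].

**Lemma 2.** *Let $k/N\to x$ and $l/N\to y$, with $0<x<y<1$. Then $\|\Sigma_k\|$ is w.h.p. bounded by a constant, and*

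$$\operatorname{Tr}\Sigma_k=\phi(k)+O_P(1),\qquad \operatorname{Tr}\Sigma_k^2=-\phi(k)\phi'(k)+O_P(\sqrt N),$$

$$\operatorname{Tr}\Sigma_k\Sigma_l=\phi(l)\,\frac{\phi(k)-\phi(l)}{l-k}+O_P(1).$$

*Proof.* **Step 1: the norm.** Take $a=\lfloor k/2\rfloor$ and $Z=(\mathbf z_1,\dots,\mathbf z_a)$. Then

$$v^{\mathrm T}\Sigma_av=\min_b\,(v-Zb)^{\mathrm T}C(v-Zb).$$

Let the rows of $P$ be the top $\lfloor a/2\rfloor$ eigenvectors of $C$. The remaining eigenvalues are bounded, by tightness. With $^+$ denoting the pseudoinverse, choose $b=(PZ)^+Pv$, so that $P(v-Zb)=0$. The standard bounds on Gaussian singular values give $\|Z\|\|(PZ)^+\|=O(1)$ w.h.p. Hence $\Sigma_a$ is bounded, and so are all later terms of this decreasing sequence.

**Step 2: an approximate martingale.** Let $l\ge k$ now be any sequence with $l/N$ converging in $(0,1)$. Put

$$\pi_a=\Sigma_a\bigl(\phi(l)+(l-a)\Sigma_a\bigr)^{-1},\qquad p_a=\operatorname{Tr}\pi_a,\qquad 0\le a\le l.$$

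Then $p_0=1$ and $\pi_l=\Sigma_l/\phi(l)$. W.h.p., $\|\pi_a\|\le c/N$ for all $a$: use $\|\pi_a\|\le1/(l-a)$ for $a\le k/2$, and Step 1 afterwards. We stop the process if this bound fails or if $p_a<1/2$.

Passing from $\Sigma_a$ to $\Sigma_{a+1}$ adds an infinite multiple of $\mathbf z\mathbf z^{\mathrm T}$ to the inverse, where $\mathbf z=\mathbf z_{a+1}$. The Sherman–Morrison formula, extended by continuity to singular matrices, therefore gives

$$\pi_{a+1}=\tilde\pi(1-\tilde\pi)^{-1},\qquad \tilde\pi=\pi_a-\frac{\pi_a\mathbf z\mathbf z^{\mathrm T}\pi_a}{\mathbf z^{\mathrm T}\pi_a\mathbf z}.$$

For any bounded symmetric $F$ determined by the first $a$ vectors, it follows that

$$\operatorname{Tr}F(\pi_{a+1}-\pi_a)=\bar U-\frac UV+O(N^{-2}),$$

where $U=\mathbf z^{\mathrm T}\pi_aF\pi_a\mathbf z$, $\bar U=\operatorname{Tr}F\pi_a^2$ and $V=\mathbf z^{\mathrm T}\pi_a\mathbf z$.

We have $|U/V|=O(1/N)$ deterministically. The conditional variances of $U$ and $V$ are $O(N^{-3})$ and $O(N^{-1})$. The identity

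$$\frac UV-\frac{\bar U}{p_a}=\frac{U-\bar U}{p_a}-\frac UV\,\frac{V-p_a}{p_a}$$

shows that its left side is $O(N^{-3/2})$ in conditional $L^2$. Its conditional mean is $-\operatorname{Cov}(U/V,V)/p_a=O(N^{-2})$. Each increment of $\operatorname{Tr}F\pi_a$ is thus a martingale difference of variance $O(N^{-3})$, plus $O(|p_a-1|/N+N^{-2})$.

For $F=1$, the inequalities of Doob and Gronwall give $\max_a|p_a-1|=O_P(1/N)$. In particular, w.h.p. the process is never stopped.

**Step 3: the traces.** Taking $l=k$ gives the formula for $\operatorname{Tr}\Sigma_k$. For $l>k$, the definition of $\pi_k$ yields

$$(l-k)\operatorname{Tr}\Sigma_k\pi_k=\operatorname{Tr}\Sigma_k-\phi(l)\,p_k=\phi(k)-\phi(l)+O_P(1).$$

For $l=k+\lfloor\sqrt N\rfloor$ we have $\pi_k=(1+O(N^{-1/2}))\Sigma_k/\phi(k)$, which gives $\operatorname{Tr}\Sigma_k^2$. For $l/N\to y>x$, apply Step 2 with $F=\Sigma_k$ from $a=k$ to $a=l$. It gives $\operatorname{Tr}\Sigma_k\Sigma_l/\phi(l)=\operatorname{Tr}\Sigma_k\pi_k+O_P(1/N)$, and the last formula follows. ∎

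#### 3. Reduction to a Window of Days

Write $R_{-j}=\sqrt C\mathbf z_j$ and $L=\lceil\tau\log^2N\rceil$. On date $k$, we call the indices $-k\le j<-L$ *recent*, those with $|j|\le L$ the *window*, and the rest *old*. Let $\Pi$ and $\Sigma$ be the projection and residual covariance built from the $k-L$ recent returns. They are independent of $Z=(\mathbf z_j)_{|j|\le L}$. Put

$$B=\frac{\tau\,\Sigma}{\operatorname{Tr}\Sigma},\qquad s=\operatorname{Tr}B^2,\qquad v=\tau\log\frac{\operatorname{Tr}\Sigma}{\phi(k)}.$$

For several dates $k_i=\lfloor x_iN\rfloor$, the window is the same and the recent sets are nested. Lemma 2 and Taylor's formula give

$$\|B\|=O(\tau/N)\ \text{ w.h.p.},\qquad \operatorname{Tr}B_iB_{i'}=\frac{\tau^2}{N}\bigl(K(x_i,x_{i'})+o_P(1)\bigr),\tag{7}$$

$$v=\frac{sL}{\tau}+O_P\Bigl(\frac\tau N+\frac{\tau L^2}{N^2}\Bigr).\tag{8}$$

Let $\mathcal N(u)=\#\{j:\xi_j(k)<u\}-k$, so that $\xi_j(k)<u$ exactly when $\mathcal N(u)>j$. Define the window matrix

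$$M(u)=\operatorname{diag}(h_j)_{|j|\le L}-Q(B),\qquad h_j=\tau\bigl(e^{(j-u-v)/\tau}-1\bigr).\tag{9}$$

**Lemma 3.** *W.h.p., for all $u$ in a fixed bounded interval,*

$$\nu\bigl(M(u-1/N)\bigr)\le\mathcal N(u)\le\nu\bigl(M(u+1/N)\bigr).$$

*Proof.* The number $\mathcal N(u)+k$ counts the eigenvalues of $S=\sum_{j\ge-k}\alpha^jR_{-j}R_{-j}^{\mathrm T}$ above $\zeta=\phi(k)e^{-u/\tau}$. With $W=\operatorname{diag}(\alpha^j)_{|j|\le L}$, the matrix $M(u)$ is a positive multiple of $\zeta W^{-1}-Z^{\mathrm T}\Sigma Z$. Note that $\alpha^L$ is smaller than every negative power of $N$.

For the upper bound, interlacing shows that the count for $S$ exceeds that for $\Pi S\Pi$ by at most $k-L$. The old days contribute to $\Pi S\Pi$ a positive matrix of conditional mean trace at most $\tau\alpha^L\operatorname{Tr}\Sigma$, which is negligible. The window contributes a matrix with the same nonzero eigenvalues as $W^{1/2}Z^{\mathrm T}\Sigma ZW^{1/2}$. Sylvester's law of inertia gives the bound.

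For the lower bound, discard the old days. Let $X$ and $Y$ be the matrices of recent and window returns. The recent weights are at least $\alpha^{-L}$, so the count is at least the positive index of the form

$$|Xa+Yb|^2-\zeta\alpha^L|a|^2-\zeta\,b^{\mathrm T}W^{-1}b.$$

Substitute $a=a'-\Theta b$, where $\Theta=X^+Y$. The form is then at least

$$|Xa'|^2-2\zeta\alpha^L|a'|^2+b^{\mathrm T}\bigl(Z^{\mathrm T}\Sigma Z-\zeta W^{-1}-2\zeta\alpha^L\Theta^{\mathrm T}\Theta\bigr)b.$$

Lemma 1 gives $Z^{\mathrm T}\Sigma Z\ge\frac12\operatorname{Tr}\Sigma$ w.h.p. It therefore suffices to bound $\|X^+\|$ and $\|\Theta\|$ by powers of $N$.

Let $\Pi^{(i)}$ and $\Sigma^{(i)}\ge\Sigma$ be built from all columns of $X$ except $X_i$. Row $i$ of $X^+$ is $(\Pi^{(i)}X_i)^{\mathrm T}/|\Pi^{(i)}X_i|^2$. For nonzero $F\ge0$, Chernoff's bound gives $\mathbb P(\mathbf z^{\mathrm T}F\mathbf z\le t\operatorname{Tr}F)\le\sqrt{et}$. With Markov's inequality, we obtain w.h.p., for all $i$ and $j$,

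$$|\Pi^{(i)}X_i|^2\ge N^{-3}\operatorname{Tr}\Sigma^{(i)},\qquad |\Pi^{(i)}Y_j|^2\le N^3\operatorname{Tr}\Sigma^{(i)}.$$

Hence $|\Theta_{ij}|\le N^3$, and each row of $X^+$ has squared norm at most $N^3/\operatorname{Tr}\Sigma$. ∎

#### 4. Shrinking the Window

The next lemma is deterministic. Let $M=\operatorname{diag}(h_j)-Q(B)$, with any real $h_j$ and symmetric $B$, and let $s=\operatorname{Tr}B^2$. Split the indices into an inner set $J$ and an outer set $O$ on which $h_j\ne0$. Subscripts $J$ and $O$ denote restriction. Put

$$D=\operatorname{diag}(|h_j|^{-1})_{j\in O},\qquad \ell=\operatorname{Tr}D,\qquad \kappa=\|D^{1/2}Q_O(B)D^{1/2}\|,\qquad \chi=\|Q_O(B^2)\|.$$

**Lemma 4.** *If $\kappa\le1/2$, then*

$$n_-(M)=\#\{j\in O:h_j<0\}+n_-\bigl(\operatorname{diag}(h_j-\operatorname{Tr}B')_{j\in J}-Q_J(B+B')\bigr).$$

*Here $B'=BZ_OM_O^{-1}Z_O^{\mathrm T}B$ does not depend on $Z_J$, and*

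$$\|B'\|\le2(s+\chi)\|D\|,\qquad \|B'\|_1\le2(s+\chi)\ell,\qquad \Bigl|\operatorname{Tr}B'-s\sum_{j\in O}\frac1{h_j}\Bigr|\le2\ell(s\kappa+\chi).$$

*Proof.* The matrix $D^{1/2}M_OD^{1/2}$ is within $\kappa$ of $\operatorname{diag}(\operatorname{sgn}h_j)$. So $M_O$ has the inertia of that sign matrix, and

$$\|M_O^{-1}\|\le2\|D\|,\qquad \|M_O^{-1}\|_1\le2\ell,\qquad \|M_O^{-1}-\operatorname{diag}(1/h_j)\|_1\le2\kappa\ell.$$

The matrix on $J$ in the statement is the Schur complement of $M_O$, and inertia is additive under Schur complements. The three bounds follow from $Z_O^{\mathrm T}B^2Z_O=s+Q_O(B^2)$. ∎

For the window matrix (9), Lemma 1 and (7) give

$$\|Q(B)\|=O_P\bigl(\tau\sqrt{L/N}\bigr),\qquad \chi=O_P\bigl(s\sqrt{L/N}\bigr),\qquad \kappa=O_P\bigl(\sqrt{s\ell\|D\|}+\tau\ell/N\bigr).\tag{10}$$

To bound $\ell$ we use $|e^t-1|^{-1}\le1+|t|^{-1}$.

#### 5. Replacing Quadratic Forms by GOE Matrices

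A *test* is a function $\Phi:\mathbb Z^m\to[0,1]$ that is monotone in each coordinate. Its sign $\sigma_i$ is $+1$ for a nondecreasing coordinate and $-1$ for a nonincreasing one. Since $1-\Phi$ is a test with the opposite signs, every upper bound below also yields a lower bound.

The next proof combines Gaussian interpolation [20] with the smoothed counting functions used in Green's function comparison [21].

**Lemma 5.** *Fix $m$ and $0<a\le1$, and put $\epsilon=a/40$. For $i=1,\dots,m$, let $V_i$ be real diagonal matrices of size $2n+1$, let $B_i$ be symmetric matrices of any common size, and let $G_i$ be a GOE family with covariance $(s_{ii'})$. Suppose that*

$$\operatorname{Tr}(1+|V_i|)^{-1}\le n^\epsilon,\qquad s_{ii}\le n^\epsilon,\qquad \|B_i\|\le n^{-a},\qquad |\operatorname{Tr}B_iB_{i'}-s_{ii'}|\le n^{-a}.$$

*Then, for $n\ge n_0(m,a)$ and every test,*

$$\mathbb E\,\Phi\bigl(\nu(V_i-Q(B_i))\bigr)\le\mathbb E\,\Phi\bigl(\nu(V_i-G_i-\sigma_in^{-\epsilon})\bigr)+n^{-\epsilon}.$$

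*Proof.* Take the $G_i$ independent of $Z$. Put $\gamma=n^{-\epsilon}/2$ and

$$M_i=V_i-\sigma_i\gamma-\sqrt t\,Q(B_i)-\sqrt{1-t}\,G_i,\qquad 0\le t\le1.$$

**Step 1: a resolvent bound.** Apply Lemma 1 with $D=|V_i-\sigma_i\gamma-\mathrm in^{3\epsilon}|^{-1}$. The random part of $M_i$, multiplied on both sides by $D^{1/2}$, has norm $O(n^{-\epsilon/2})$ in every $L^p$. Outside an event of probability smaller than any power of $1/n$, a Neumann series gives $\|(M_i-\mathrm in^{3\epsilon})^{-1}\|_1\le2\operatorname{Tr}D$. Hence

$$\operatorname{Tr}(1+|M_i|)^{-1}=O(n^{4\epsilon}).\tag{11}$$

Put $\eta=n^{-6\epsilon}$ and $\mathcal R_i=(M_i-\mathrm i\eta)^{-1}$. Then $\|\mathcal R_i\|_1=O(n^{10\epsilon})$ in every $L^p$, uniformly in $t$.

**Step 2: smoothing.** Let $X(M)=\pi^{-1}\operatorname{Tr}\operatorname{arccot}(M/\eta)-n$, with $\operatorname{arccot}$ valued in $(0,\pi)$. Under (11), the eigenvalues outside $(-\gamma,\gamma)$ are miscounted by $O(n^{4\epsilon}\eta/\gamma)=o(1)$ in total. Thus

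$$\nu(M_i+\gamma)-\tfrac14\le X(M_i)\le\nu(M_i-\gamma)+\tfrac14.$$

Extend $\Phi$ to $\mathbb R^m$ by rounding, and mollify it on the scale $1/4$. The resulting function $f$ has bounded derivatives and the same monotonicity. It equals $\Phi(j)$ on the cube of half-side $1/4$ around each $j\in\mathbb Z^m$. With $F=f(X(M_1),\dots,X(M_m))$, it remains to show that $\frac{d}{dt}\mathbb EF=o(n^{-\epsilon})$.

**Step 3: integration by parts.** Let $\partial_i$ be the symmetric matrix of derivatives defined by $dF=\sum_i\operatorname{Tr}(dM_i\,\partial_i)F$. For a word $w=i_1\dots i_r$, let $\partial_w$ and $B_w$ be the corresponding matrix products. Put $T_w=\mathbb E\operatorname{Tr}[Q(B_w)^{\mathrm T}\partial_wF]$. Gaussian integration by parts gives

$$T_w=-2\sqrt t\sum_i\bigl(\operatorname{Tr}B_{iw}\;\mathbb E\operatorname{Tr}\partial_{iw}F+T_{iw}\bigr),\tag{12}$$

$$\mathbb E\operatorname{Tr}[G_{i'}\partial_{i'}F]=-2\sqrt{1-t}\sum_is_{ii'}\,\mathbb E\operatorname{Tr}\partial_{ii'}F.$$

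Consequently,

$$\frac d{dt}\mathbb EF=\sum_{i,i'}\Bigl[(\operatorname{Tr}B_iB_{i'}-s_{ii'})\,\mathbb E\operatorname{Tr}\partial_{ii'}F+T_{ii'}\Bigr].\tag{13}$$

We have $\partial X=-\pi^{-1}\operatorname{Im}\mathcal R$. Differentiating a single resolvent factor follows the rules

$$\partial\operatorname{Tr}(U\mathcal R)=-\tfrac12\mathcal R(U+U^{\mathrm T})\mathcal R,\qquad \partial(U\mathcal RU')=-\tfrac12\bigl[\operatorname{Tr}(U\mathcal R)\,\mathcal RU'+\mathcal RU^{\mathrm T}\mathcal RU'\bigr].$$

By induction, each term of $\partial_wF$ is a bounded scalar, times traces of resolvent products, times one nonempty resolvent product. Each term contains $|w|$ resolvents in all. So $\|\partial_wF\|_1=O(n^{10\epsilon|w|})$ in every $L^p$.

The first term of (13) is therefore $O(n^{20\epsilon-a})$. Iterate (12) until the words have length $r$. For $|w|\ge3$ we have $|\operatorname{Tr}B_w|\le2n^{\epsilon-a(|w|-2)}$, so the trace terms contribute $O(n^{31\epsilon-a})$. By Lemma 1, the final terms are $T_w=O(n^{1+\epsilon-a(r-1)+10\epsilon r})$. These are negligible for a sufficiently large $r$, depending only on $a$. ∎

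### C. A Derivation of the Main Result

#### 1. The Frozen Regime

Here $s\asymp\tau^2/N\le N^{-2\delta}$ w.h.p. Fix $j$ and a real number $y$. Apply Lemma 4 to (9), with $J=\{j\}$ and $u=j+y\tau/\sqrt N\pm1/N$. Then $\|D\|=O(1)$ and $\ell=O(\log^2N)$, so $\kappa\to0$ by (10). Both $v$ and $\|B'\|_1$ are $O_P(s\log^2N)=o_P(\sqrt s)$.

It follows that $\nu(M(u))>j$ exactly when the scalar Schur complement

$$j-u-Q(B)_{jj}+o_P(\sqrt s)$$

is negative. The variable $Q(B)_{jj}/\sqrt s$ is tight. Using Lemma 3 on finer and longer finite grids of $y$, we obtain

$$\xi_j(k)=j-(\mathbf z_j^{\mathrm T}B\mathbf z_j-\operatorname{Tr}B)+o_P(\tau/\sqrt N).\tag{14}$$

Given the $B_i$, these quadratic forms are independent for different $j$, and have covariances $2\operatorname{Tr}B_iB_{i'}$ for equal $j$. Their normalized higher cumulants vanish, because $\|B_i\|/\|B_i\|_2\to0$. With (7), this gives the Gaussian limit in (a).

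Finally, $d_k^2=\mathbf z_0^{\mathrm T}\Sigma^*\mathbf z_0$, where $\Sigma-\Sigma^*$ is independent of $\mathbf z_0$, has rank at most $L$, and is w.h.p. bounded. Also $\operatorname{Tr}\Sigma=\phi(k)+O_P(L)$. Since $L=o(\sqrt N)$, equation (14) with $j=0$ gives (6).

#### 2. Existence of the Limiting Process

Take $a=1/2$ and $\epsilon=1/80$. For a test $\Phi$ and a GOE family with covariance $(s_{ii'})$, put

$$\Psi_n(u)=\mathbb E\,\Phi\bigl(\nu(\operatorname{diag}(-n,\dots,n)+G_i-u_i)\bigr).$$

We claim that, for large $n$ and all $n'\ge n$,

$$\Psi_{n'}(u)\le\Psi_n(u+c\,\sigma n^{-\epsilon})+c\,n^{-\epsilon}\qquad\text{whenever }s_{ii}\le n^\epsilon,\ |u_i|\le n^{2/3}.\tag{15}$$

First let $n'\le n^2$, and allow $|u_i|\le2n^{2/3}$. Choose vectors $b_i$ with Gram matrix $(s_{ii'})$, and put $B_i=p^{-1/2}\operatorname{diag}(b_i)\otimes1_p$. As $p\to\infty$, the central limit theorem shows that the matrices $-Q(B_i)$ of size $2n'+1$ converge to the GOE family. At the same time $\|B_i\|\to0$, and $\chi\to0$ in probability.

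Apply Lemma 4 with $h_j=j-u_i$ and $J=[-n,n]$. Here

$$\|D\|\le2/n,\qquad \ell=O(\log n),\qquad \sum_{j\in O}1/h_j=O(n^{-1/3}).$$

By Lemma 1, $\kappa\le n^{-1/3}$ except with probability $O(n^{-1/7})$. Hence $|\operatorname{Tr}B_i'|\le n^{-1/4}$, and the matrices $B_i+B_i'$ satisfy the hypotheses of Lemma 5. Apply that lemma conditionally on $Z_O$, and let $p\to\infty$. This proves (15) for $n'\le n^2$. Summing the errors along $n,n^2,n^4,\dots$ proves it in general.

Now use the indicator of $\{\nu_i>j_i\text{ for all }i\}$ and its complement as tests. For bounded covariances, $|\Lambda_j^{(n)}-j|=O_P(\sqrt n)=o_P(n^{2/3})$ by Weyl's inequality. So (15) shows that the joint laws of the labelled eigenvalues are tight and Cauchy in the Lévy metric. The convergence is uniform over bounded covariances, and the limit therefore depends continuously on $(s_{ii'})$.

#### 3. The Critical Regime

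Put $\delta_0=1/2000$, and suppose that $N^{1/2-\delta_0}\le\tau\le N^{1/2+\delta_0}$. Let $n=\lfloor N^{1/10}\rfloor$, so that $s\le n^{1/80}$ w.h.p. Fix pairs $(x_i,u_i)$, with repetitions allowed. Apply Lemma 4 to each window matrix (9), with $J=[-n,n]$. We have $\|D\|=O(1/n)$ and $\ell=O(\log^2N)$.

The identity $(e^t-1)^{-1}+(e^{-t}-1)^{-1}=-1$ and the bound $e^t(e^t-1)^{-2}\le t^{-2}$ give

$$\sum_{j\in O}\frac1{h_j}=-\frac{L-n}{\tau}+O\Bigl(\frac{|u+v|}{n}\Bigr).$$

By (10), it follows that $\operatorname{Tr}B'=-sL/\tau+o_P(n^{-1/4})$. This cancels the shift (8). Since $h_j=j-u-v+O(n^2/\tau)$ on $J$, we obtain

$$h_j-\operatorname{Tr}B'=j-u+o_P(n^{-1/4})\qquad\text{uniformly on }J.$$

Replacing each $B_i$ by $B_i+B_i'$ changes $\operatorname{Tr}B_iB_{i'}$ by $O_P(s\ell(\tau/N+s/n))=o_P(n^{-1/2})$. Also $\|B_i+B_i'\|\le n^{-1/2}$ w.h.p. We may thus apply Lemma 5 conditionally on everything except $Z_J$. Together with Lemma 3, it gives

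$$\mathbb E\,\Phi\bigl(\mathcal N_i(u_i)\bigr)\le\mathbb E\,\Psi_n(u+2\sigma n^{-1/80})+o(1),\tag{16}$$

where $\Psi_n$ is evaluated at the random covariance $s_{ii'}=\operatorname{Tr}B_iB_{i'}$.

If $\tau/\sqrt N\to\theta$, this covariance tends to $\theta^2K(x_i,x_{i'})$ by (7). Part (b) then follows from II.C.2. When $\theta=0$, subsequences with $\tau<N^{1/2-\delta_0}$ are covered by (a).

#### 4. The Molten Regime

Fix $0<\epsilon\le1/40$. Let $V$ be a deterministic real symmetric matrix of size $2n+1$, with $\|V\|=O(n)$, and put $g(z)=\operatorname{Tr}(V-z)^{-1}$. Call $V$ *regular* if, uniformly for $|E|\le n^{1-\epsilon}$,

$$\operatorname{Im}g(E+\mathrm i\eta)\asymp1\quad(n^{\epsilon/2}\le\eta\le30n),\qquad \operatorname{Im}g(E+\mathrm i\eta)\to\pi\quad(n^{\epsilon/2}\le\eta\le n^{1-\epsilon}).\tag{17}$$

We use the following special case of the fixed-energy universality theorem of Landon, Sosoe and Yau [22], written in units of the level spacing.

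> Assume the first condition in (17), and let $G$ be a GOE matrix of variance $s\asymp n^\epsilon$. Then the correlation functions of $V+G$ at energy zero, rescaled by the free-convolution density there, converge vaguely to those of $\mathrm{Sine}_1$.

The second condition in (17) makes this density tend to one. Indeed, the density equals $\pi^{-1}\operatorname{Im}g(\omega)$, where $\omega=sg(\omega)$ and $s\operatorname{Tr}|V-\omega|^{-2}\le1$ [23]. The Cauchy–Schwarz inequality gives $|\omega|^2\le s(2n+1)$. If $\operatorname{Im}\omega\le n^{\epsilon/2}$, then $\operatorname{Tr}|V-\omega|^{-2}\ge cn^{-\epsilon/2}>1/s$, a contradiction. So $\omega$ lies in the second region of (17).

The counts of $\mathrm{Sine}_1$ are determined by their moments. Hence, for regular $V$, the spectrum of $V+G$ converges in distribution to $\mathrm{Sine}_1$.

The indicator that each of finitely many intervals contains at least a prescribed number of points is a test, with one coordinate for each endpoint. Since $\mathrm{Sine}_1$ has no fixed atoms, shifts of the endpoints by $o(1)$ do not matter. By passing to subsequences, we may treat two ranges of $\tau$ separately.

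**Step 1: $\sqrt N\ll\tau\le N^{1/2+\delta_0}$.** Use (16), and then (15) to reduce $n$ to $\lceil s^{80}\rceil$, which tends to infinity. The matrix $\operatorname{diag}(-n,\dots,n)$ is regular with $\epsilon=1/80$. This proves (c) in the first range.

**Step 2: reduction for $N^{1/2+\delta_0}\le\tau\le N^{1-\delta}$.** Take $n=\lfloor\tau\rfloor$ and $J=[-n,n]$. For bounded $u$, (10) gives, in operator norm,

$$e^{u/\tau}M(u)=M(0)-(e^{u/\tau}-1)\bigl(\tau+Q(B)\bigr)=M(0)-u+o_P(1).$$

On $O$ we have $|h_j|\ge\tau/2$ w.h.p., so $\|M(0)_O^{-1}\|=O(1/\tau)$. Let

$$\hat M=\operatorname{diag}(\hat h_j)-Q_J(\hat B),\qquad \hat h_j=h_j-\operatorname{Tr}B',\qquad \hat B=B+B',$$

be the Schur complement of $M(0)$ given by Lemma 4. The Schur complement of $M(0)-u$ differs from $\hat M-u$ by $O(\|Q(B)\|^2/\tau^2)=o_P(1)$. By Lemma 3, it suffices to study the spectrum of $\hat M$ near zero.

The matrix $B'$ has rank at most $2L$ and norm $O(\tau/N)$. Therefore, w.h.p.,

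$$\|\hat B\|=O(\tau/N),\qquad \operatorname{Tr}\hat B^2\sim s,\qquad |v|+|\operatorname{Tr}B'|=o(\tau).$$

Condition on everything except $Z_J$. Put $a=\min(\delta,\delta_0)/2$ and $\epsilon=a/40$. Split the eigenvalues of $\hat B$ into two groups, $\hat B=B^{(1)}\oplus B^{(2)}$, with $\operatorname{Tr}(B^{(2)})^2\in[n^\epsilon/2,n^\epsilon]$. Then

$$\hat M=V-Q_J(B^{(2)}),\qquad V=\operatorname{diag}(\hat h_j)-Q_J(B^{(1)}).$$

The matrix $Q_J(B^{(2)})$ is orthogonally invariant and independent of $V$.

**Step 3: $V$ is regular w.h.p.** We use the Schur complement method for local laws [21]. Put $g_0(z)=\sum_j(\hat h_j-z)^{-1}$. The spacings of the $\hat h_j$ are of order one, and equal $1+o(1)$ within distance $o(\tau)$ of zero. Hence

$$\operatorname{Im}g_0(\omega)\to\pi\qquad\text{if }\operatorname{Im}\omega\to\infty\text{ and }|\omega|=o(\tau).\tag{18}$$

Lemma 1 gives $\|Q_J(B^{(1)})\|=o_P(n^{1-\epsilon})$. By Weyl's inequality, $\operatorname{Im}g\sim\operatorname{Im}g_0$ for $\eta\ge n^{1-\epsilon}$, which proves (17) there.

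For smaller $\eta$, put $z=E+\mathrm i\eta$ and

$$\mathcal R=(V-z)^{-1},\qquad \Gamma=Z_J^{\mathrm T}(B^{(1)})^2Z_J,\qquad \omega=z+\operatorname{Tr}\mathcal R\Gamma.$$

Lemma 1 gives $\|\Gamma-s\|=o_P(s)$. Thus $\operatorname{Im}\omega=\eta+(1+o(1))\,s\operatorname{Im}g(z)$.

Deleting row and column $j$ of $V$ changes $\mathcal R$ by at most $1/\eta$ in trace norm. Also, $\|\mathcal R\|_2^2=\operatorname{Im}g/\eta$. Schur's formula and the concentration of Gaussian quadratic forms in $\mathbf z_j$ therefore give

$$\frac1{\mathcal R_{jj}}=\hat h_j-\omega+O\Bigl(\log^2n\,\Bigl[\sqrt s+s\sqrt{\frac{\operatorname{Im}g}{\eta}}+\frac s\eta\Bigr]\Bigr).$$

By a union bound over a polynomially fine net, this holds w.h.p. for all $j$ and all $z$ in the region. Whenever $\operatorname{Im}g(z)\ge1$, the error is $o(\operatorname{Im}\omega)$. Summing imaginary parts then gives $\operatorname{Im}g(z)\sim\operatorname{Im}g_0(\omega)$.

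Now lower $\eta$ continuously from $n^{1-\epsilon}$. As long as $1\le\operatorname{Im}g\le4$ along the way,

$$\|\mathcal R\|_1\le\sqrt2\int_\eta^\infty\operatorname{Im}g(E+\mathrm iy)\,\frac{dy}{y}=O(\log n).\tag{19}$$

So $|\omega|\le|z|+O(s\log n)=o(\tau)$, and (18) gives $\operatorname{Im}g(z)=\pi+o(1)$. By continuity, $\operatorname{Im}g$ cannot leave $[1,4]$ before $\eta$ reaches $n^{\epsilon/2}$. This proves (17).

**Step 4: conclusion.** At $\eta=n^{\epsilon/2}$, (19) gives $\operatorname{Tr}(1+|V-u|)^{-1}\le n^\epsilon$ for bounded $u$. Condition on $V$ and diagonalize it. Lemma 5 replaces $Q_J(B^{(2)})$ by a GOE matrix of variance of order $n^\epsilon$. Since $V$ is regular, (c) follows. This completes the proof of the theorem. ∎

## III. Examples

### A. Uncorrelated Assets and Factor Models

Let $C$ be a positive multiple of the identity, plus a positive semidefinite matrix of rank $o(N)$. This includes the one-factor and multi-factor models of [1] with equal idiosyncratic variances and $o(N)$ factors, whatever the loadings. Then $\mu$ is a point mass, $\varphi(x)\propto1-x$, and

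$$K(x,y)=\frac1{1-x}\qquad(x\le y).$$

So $G(x)$ is a symmetric matrix Brownian motion read at time $1/(1-x)$. In the critical regime, the eigenvalues of a fixed group of days perform Dyson's Brownian motion started from $\mathbb Z$, in the sense of finite-dimensional distributions. At age $k$, the Dyson time is

$$s\approx\frac{\tau^2}{N-k}.$$

For $\alpha=0.94$ and $N=500$ this is about $0.52/(1-x)$, a value of order one.

### B. An Inverse-Wishart Cross-Covariance

The process $G(x)$ has independent increments exactly when $K(x,y)$ does not depend on $y>x$. This means that $\varphi$ is affine. Since $\varphi(1-)=0$, that happens only for a point mass $\mu$.

For instance, let $\mu$ be the inverse-Wishart law of mean one and variance $p$, with $N_\mu(z)=(1+z)/(z(1-pz))$. Then

$$\varphi(x)=\frac{1-x}{1+px},\qquad K(x,y)=\frac{1+p}{(1-x)(1+py)}\quad(x\le y).$$

For $p>1$, the variance $K(x,x)$ decreases until $x=(p-1)/(2p)$ and increases afterwards. The disorder acting on a group of days then first weakens with age and later grows.

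### C. An Exponentially Decaying Auto-Covariance

The two examples of [1], exponential weights and exponential auto-covariance, can be combined.

**Corollary.** *Keep the assumptions on $C$ and $\tau$, but let the Gaussian returns satisfy $\mathbb E\,R_tR_{t'}^{\mathrm T}=\rho^{|t-t'|}C$, with fixed $0<\rho<1$. For a single $x$, the distributional limits in (a), (b) and (c) hold with $\phi(k)$ replaced by $(1-\rho^2)\phi(k)$ in (4).*

*Proof.* On $\ell^2(\mathbb N_0)$, put $A=(\rho^{|a-b|})$, $W=\operatorname{diag}(\alpha^a)$ and $H=W^{1/2}AW^{1/2}$. At one date, the estimator has the law of (1) with independent returns and with $\alpha^a$ replaced by the eigenvalues $w_0\ge w_1\ge\dots$ of $H$.

The matrix $A^{-1}$ is tridiagonal, and Toeplitz apart from its first entry. So $H^{-1}$ and $0\oplus\alpha^{-1}H^{-1}$ differ by a $2\times2$ block of norm $O(1)$. Weyl's inequality gives $1/w_{a+1}=1/(\alpha w_a)+O(1)$. Hence $\alpha^a/w_a$ converges, with error $O(\tau\alpha^a)$.

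To identify the limit, note that $w_0\cdots w_{a-1}$ lies between the leading $a\times a$ principal minor of $H$ and the sum of all such principal minors. The minor on $b_1<\dots<b_a$ equals

$$\alpha^{b_1+\dots+b_a}\prod_{i<a}\bigl(1-\rho^{2(b_{i+1}-b_i)}\bigr).$$

Since $1-\rho^{2d}\le d(1-\rho^2)$, the sum exceeds the leading minor by a factor of at most $\prod_{i\ge1}(1-\alpha^i)^{-2}$, which does not depend on $a$. Taking $a$-th roots gives $w_a/\alpha^a\to1-\rho^2$.

Thus $w_a=(1-\rho^2)\alpha^a(1+O(N^{-10}))$ for $a\ge k-L-1$. By monotonicity in the weights, this error is negligible. Lemma 3 uses the recent weights only through a lower bound, which holds because $w_a$ is nonincreasing. The derivation therefore applies unchanged. ∎

## IV. Conclusions

In [1], the $N$-transform of $C$ determines the mean density of the EWMA when the memory is of order $N$. For Gaussian returns and memories up to order $\sqrt N$, the same function gives the position of each bulk eigenvalue and, through (3), the law of its motion with the date. The eigenvalues pass from a lattice of individual days to GOE statistics at $\tau\asymp\sqrt N$, which is the scale of the RiskMetrics memory for a few hundred assets.

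Our proof does not cover the ends $x=0$ and $x=1$ of the spectrum, the local statistics at $\tau\asymp N$, or non-Gaussian returns. The dynamical statements concern finitely many dates, and in the molten regime only one. Convergence of whole paths and the behavior of the eigenvectors are natural next questions.
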